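# WHEN CAN EXAMPLE WEIGHTS BE LEARNED ACCURATELY? A DICHOTOMY FOR IMBALANCED CLASSIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A common remedy for class imbalance is to learn one weight per training example by minimizing the loss on a balanced validation set. Much effort has gone into better gradients for this problem, while little is known about when its optimum can be found at all. We answer this question for ridge-regularized linear models and every differentiable convex loss that is nondegenerate at the origin. If the weights are unbounded and the loss gradient of each label keeps one direction, the problem is a convex program, and the fixed points of the usual one-step approximation are exactly its global optima. For every other loss, and for every loss when the weights lie in $[0,1]$, it is NP-hard to approximate the optimum within a constant. For cross-entropy with $C\ge3$ classes, the hardness is the strongest possible. It is NP-hard to distinguish data on which some weights give 100% validation accuracy and almost zero loss from data on which all weights give 0% accuracy and loss at least $\log C$. Learning one weight per example and competing class restores convexity.

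## 1 INTRODUCTION

A classifier trained on imbalanced data tends to neglect the rare classes. Reweighting the training loss counteracts this, and the weights can themselves be learned. Ren et al. (2018) and Hu et al. (2019) seek the weights whose trained model has the smallest loss on a balanced validation set. They estimate the effect of a weight from a single gradient step.

Liu et al. (2022) argue that this estimate makes the learned weights inaccurate. They treat the training gradient as a constraint linking the weights to the model, and differentiate it with a diagonal approximation of the Hessian. They also observe that the method of Hu et al. falls below unweighted training on a five-class task, and suspect the approximation. Their analysis concerns descent and stationarity, so it leaves the underlying question open: *when can the best weights be found, and is the approximate gradient really the obstacle?*

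In this paper, we settle this question for linear models, which include kernel models and the last layer of a network.

1. **A dichotomy.** Among all regular convex losses, those whose gradient keeps one direction for each label give a convex problem when the weights are unbounded. Every other loss has spurious local minima and is NP-hard to approximate. With weights in $[0,1]$, every regular loss is NP-hard to approximate (Theorems 1 and 2).
2. **The accuracy of the one-step rule.** With unbounded weights, the fixed points of the one-step rule are globally optimal on all data sets precisely for the tractable losses. For those losses, the exact inverse Hessian gives the same fixed points, and a diagonal Hessian can give wrong ones.
3. **Optimal hardness for cross-entropy.** With three or more classes, it is NP-hard to improve on the untrained model even when almost perfect weights exist. The same holds with two classes, up to an arbitrarily small constant, if the weights are capped or normalized (Theorems 3 and 4).

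Section 2 fixes the notation. Section 3 presents the dichotomy and Section 4 treats cross-entropy. Section 5 discusses earlier work and Section 6 concludes. The formal statements and all proofs are in Appendix A.

## 2 PRELIMINARIES AND NOTATIONS

The training set is $\{(x_i,y_i)\}_{i=1}^N$, with $x_i\in\mathbb R^d$ and $C$ possible labels. The model $\theta\in\mathbb R^{k\times d}$ predicts $\theta x$. The loss $f(u,y)$ is convex and differentiable in $u\in\mathbb R^k$, hence continuously differentiable. We write

$$f_i(\theta)=f(\theta x_i,y_i),\qquad r_y(u)=-\nabla_uf(u,y),\qquad a_y=r_y(0).$$

Matrices carry the Frobenius inner product and are treated as vectors when convenient. Let $F(\theta)=(\nabla f_1(\theta),\dots,\nabla f_N(\theta))$, and let $\mathcal L_{val}(\theta)$ be the average of the same loss $f$ over a validation set.

**Learning to Weight Examples.** For a given $\lambda>0$, the model objective and the meta-objective are

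$$\theta^*(w)=\arg\min_\theta\ \sum_{i=1}^Nw_if_i(\theta)+\frac\lambda2\|\theta\|^2,\tag{1}$$

$$\inf_{w\in W}\ \mathcal L_{val}(\theta^*(w)).\tag{2}$$

This is the problem of Liu et al. (2022) with nonnegative weights and a ridge term, which makes $\theta^*(w)$ well defined. The weights are *free* if $W=[0,\infty)^N$, *capped* if $W=[0,1]^N$, and *normalized* if $W$ is the probability simplex. A model is *reachable* if it equals $\theta^*(w)$ for some $w\in W$.

We have $\theta=\theta^*(w)$ exactly when $\lambda\theta+F(\theta)w=0$, that is, when

$$\lambda\theta=\sum_iw_i\,r_{y_i}(\theta x_i)\,x_i^T.\tag{3}$$

Strong convexity gives the continuity bound

$$\|\theta^*(w')-\theta^*(w)\|\le\|F(\theta^*(w))(w'-w)\|/\lambda.\tag{4}$$

**Learning the Parameters.** With the ridge term and clipping at zero, the *one-step rule* of Hu et al. (2019), in the form given by Liu et al. (2022), is

$$\begin{aligned}\hat\theta&=\theta-\eta_\theta(\lambda\theta+F(\theta)w),\\ w^+&=[\,w+\eta_wF(\theta)^T\nabla\mathcal L_{val}(\hat\theta)\,]_+,\\ \theta^+&=\theta-\eta_\theta(\lambda\theta+F(\theta)w^+).\end{aligned}$$

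A pair $(\theta,w)$ is a fixed point exactly when $\theta=\theta^*(w)$ and the following holds with $A=I$:

$$\langle\nabla f_i(\theta),A\nabla\mathcal L_{val}(\theta)\rangle\le0\ \text{ for all }i,\quad\text{with equality if }w_i>0.\tag{5}$$

If the losses are twice continuously differentiable, let $H$ be the Hessian of the objective in Eq. 1. The exact gradient of the meta-objective is $-F^TH^{-1}\nabla\mathcal L_{val}$. Thus, for free weights, Eq. 5 with $A=H^{-1}$ says that $w$ is *stationary*. Liu et al. use the inverse of the diagonal of $H$ in place of $H^{-1}$.

**Two Properties of a Loss.** Let $U$ be the span of all the vectors $r_y(u)$. We call $f$ *regular* if

- $U\neq\{0\}$ and the vectors $a_y$ span $U$;
- each $f(\cdot,y)$ is twice differentiable at $0$, and $B=\sum_y\nabla^2f(0,y)$ is positive definite on $U$.

The logistic, exponential, squared and squared hinge losses are regular. So is cross-entropy, with or without label smoothing.

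We call $f$ *directional* if $r_y(u)$ is a positive multiple of $a_y$ for all $y$ and $u$. The logistic loss is directional, since $r_y(u)=y\,\sigma(-yu)$ for $y=\pm1$, where $\sigma$ is the sigmoid function.

## 3 A DICHOTOMY FOR LEARNING THE WEIGHTS

Section 3.1 solves the problem for directional losses with free weights. Section 3.2 shows that both conditions are necessary.

### 3.1 Learning With an Exact Constraint

For a directional loss, $\nabla f_i(\theta)=-s_i(\theta)z_i$ with a fixed $z_i$ and a scalar $s_i(\theta)>0$. For the logistic loss, we may take $z_i=y_ix_i^T$ and $s_i(\theta)=\sigma(-y_i\theta x_i)$. Let $Z\alpha=\sum_i\alpha_iz_i$. For any $\alpha\ge0$, Eq. 3 is solved by

$$\theta=Z\alpha,\qquad w_i=\lambda\alpha_i/s_i(Z\alpha).\tag{6}$$

So we can move the model first and read off the weights afterwards. Algorithm 1 does this. Every iterate satisfies the constraint exactly, without a Hessian or an inner loop.

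> **Algorithm 1: Learning Example Weights With an Exact Constraint**
>
> **Input:** directions $z_i$, functions $s_i$, step size $\eta$, number of iterations $T$
>
> 1. Set $\alpha_0=0$.
> 2. For $t=0,\dots,T-1$, set $\alpha_{t+1}=[\alpha_t-\eta Z^T\nabla\mathcal L_{val}(Z\alpha_t)]_+$ and obtain $\theta_{t+1},w_{t+1}$ from Eq. 6.
>
> **Output:** $w_T$ and $\theta_T=\theta^*(w_T)$

Theorem 1 in Appendix A.1 shows that the validation loss of Algorithm 1 comes within $\mathcal O(1/T)$ of that of any given weights. It also shows that global minima, local minima, stationary points and one-step fixed points all coincide. At such a point, the validation gradient is an eigenvector of $H$ with eigenvalue $\lambda$, or is zero. Replacing $H^{-1}$ by the identity therefore loses nothing.

The diagonal approximation does not share this property. Take the logistic loss, $\lambda=1$, the single training example $((1,2),+1)$, and the validation examples $((1,0),-1)$ and $((0,1),+1)$. The reachable models are $\alpha(1,2)$ with $\alpha\ge0$. The optimum solves $\sigma(\alpha)=2\sigma(-2\alpha)$, so $\alpha>0$ and $\nabla\mathcal L_{val}$ is a positive multiple of $(2,-1)$. The diagonal of $H$ is $(1+c,1+4c)$ for some $c>0$. The approximate gradient in $w$ is then a positive multiple of $\frac2{1+c}-\frac2{1+4c}\ne0$, so the diagonal step leaves the optimal weight.

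### 3.2 Hardness of All Other Cases

Let $f$ be regular. Theorem 2 in Appendix A.2 proves two converses.

- If $f$ is not directional, then on some data set the problem with free weights has a local minimum that is a one-step fixed point and is not optimal.
- If the weights are free and $f$ is not directional, or if the weights are capped, then it is NP-hard to approximate Eq. 2 within an additive constant.

The reduction has to work for a loss about which almost nothing is known. We first build a small training set whose reachable models have a nonconvex closure. Nearest points and reflections then isolate exactly two models in that closure, which serve as truth values. Finally, validation examples with small features express clauses over these values. Table 1 lists the consequences.

**Table 1: The complexity of learning example weights.** "Hard" means NP-hard to approximate within an additive constant.

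| Loss | Free weights | Capped weights |
|---|---|---|
| Logistic (two classes) | convex | hard, gap $\varepsilon$ versus $\log2-\varepsilon$ |
| Exponential (two classes) | convex | hard |
| Cross-entropy, $C\ge3$ | hard, gap $\varepsilon$ versus $\log C$ | hard, same gap |
| Label-smoothed cross-entropy, $C\ge2$ | hard | hard |
| Squared, squared hinge | hard | hard |

## 4 RESULTS FOR CROSS-ENTROPY

Theorem 2 gives an unspecified constant. For cross-entropy, we determine the exact limit of approximation. An example counts as correct when its label has the strictly largest logit.

### 4.1 Results on Different Numbers of Classes

Zero weights give the zero model, whose loss is $\log C$. For $C\ge3$, Theorem 3 in Appendix A.3 shows that this is the best guarantee available in polynomial time, unless P = NP. This remains true when some weights classify every validation example correctly with loss at most $\varepsilon$. The result covers free, capped and normalized weights, and uses only two validation examples per class. Since Eq. 1 is strongly convex, the difficulty comes from neither training nor gradient error.

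### 4.2 Results on Different Ranges of Weights

Weights are often passed through a sigmoid or normalized. At a given $\lambda$, this destroys the tractability of two classes. Theorem 4 in Appendix A.3 shows that it becomes NP-hard to distinguish an optimum of at most $\varepsilon$ from one of at least $\log2-\varepsilon$. This is consistent with Section 3.1, because the weights in Eq. 6 can be exponentially large in the margins.

Enlarging the set of weights has the opposite effect. Give each example one weight $w_{ic}$ for every competing class $c\ne y_i$, and train on

$$\sum_i\sum_{c\ne y_i}w_{ic}\log\!\big(1+e^{(\theta x_i)_c-(\theta x_i)_{y_i}}\big)+\frac\lambda2\|\theta\|^2.\tag{7}$$

This is a weighted logistic form of the loss of Weston & Watkins (1999). Each term has a fixed gradient direction, so Algorithm 1 applies. By Corollary 1 in Appendix A.1, the resulting convex problem contains every model that example-weighted cross-entropy can produce.

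## 5 RELATED WORK

The closest work falls into two groups, *algorithms for learning weights* and *the structure and complexity of weighting*.

**Algorithms for Learning Weights.** Besides the methods in Section 1, Liao et al. (2026) use Kronecker-factored curvature in the gradient. Ivanova & Ablin (2023) show that warm-started dynamics can lead to very sparse weights. Das et al. (2026) give a quadratic example on which one-step updates fail. These negative results concern particular algorithms, whereas ours apply to all polynomial-time algorithms. The closest global guarantee is that of Xiao & Chen (2024), for a penalty method applied to least-squares reweighting under conditions on the data. Theorem 1 needs no condition on the data, and Theorem 2 rules out such a guarantee for ridge-regularized least squares unless P = NP. Thudi et al. (2025) obtain convexity for mixtures of data sources when the model class contains the Bayes predictors.

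**Structure and Complexity of Weighting.** The change of variables in Eq. 6 is elementary and has precedents. Eq. 3 is a case of the representer theorem (Schölkopf et al., 2001). Lapin et al. (2014) describe all weights that yield a given support vector machine through its dual variables, and learn weights on a validation set. Moitra & Rohatgi (2022) substitute the product of weight and residual when auditing least squares, and prove a conditional lower bound for that problem. Hardness is also known for subset selection under a cardinality constraint (Sivasubramanian et al., 2021) and for general bilevel programs (Bolte et al., 2024). Our way of defining relations with auxiliary variables follows Schaefer (1978). To our knowledge, the classification of losses, the exactness of the one-step fixed points, and the gaps for cross-entropy are new.

## 6 CONCLUSION

For regular convex losses, learning free example weights is a convex problem when the loss is directional, and is NP-hard otherwise. Capping the weights makes every case hard. In the convex case, the one-step rule already has the right fixed points. In the hard cases, no refinement of the gradient can guarantee near-optimal weights in polynomial time unless P = NP. For cross-entropy, one weight per competing class removes the obstacle.

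The hardness results are worst-case, and all results concern the validation objective rather than test error. The positive results require a model that is linear in its parameters. We prove convergence for Algorithm 1, but only characterize the fixed points of the one-step rule. Losses that are not regular, such as the hinge loss, are not classified here.

## A APPENDIX

### A.1 Proof for Directional Losses

**Theorem 1.** *Suppose the weights are free, $\mathcal L_{val}$ is convex and differentiable, and each $f_i$ is convex with $\nabla f_i(\theta)=-s_i(\theta)z_i$, where $s_i$ is positive and continuous.*

*(a) Eq. 6 defines a homeomorphism $\alpha\mapsto w$ of $[0,\infty)^N$, and $\theta^*(w)=Z\alpha$. Hence Eq. 2 is the convex program $\inf_{\alpha\ge0}\mathcal L_{val}(Z\alpha)$.*

*(b) Global minima, local minima and one-step fixed points coincide. If the $f_i$ are twice continuously differentiable, they also coincide with the stationary points.*

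*(c) If $\nabla\mathcal L_{val}$ is $\nu$-Lipschitz and $0<\eta\le1/(\nu\|Z\|_{op}^2)$, then for every $\bar\alpha\ge0$, Algorithm 1 satisfies*

$$\mathcal L_{val}(\theta^*(w_T))\le\mathcal L_{val}(Z\bar\alpha)+\frac{\|\bar\alpha\|^2}{2\eta T}.$$

*Proof.* (a) The pair in Eq. 6 satisfies $\lambda\theta+F(\theta)w=0$, so $\theta^*(w)=Z\alpha$. Conversely, given $w$, set $\alpha_i=w_is_i(\theta^*(w))/\lambda$. The same equation gives $Z\alpha=\theta^*(w)$. These two maps are inverse to each other and preserve supports. They are continuous by Eq. 4.

(b) Let $J(\alpha)=\mathcal L_{val}(Z\alpha)$ and $q=\nabla\mathcal L_{val}(Z\alpha)$. By (a), local minima in $w$ correspond to local minima of the convex function $J$, so they are global. A point $\alpha\ge0$ minimizes $J$ exactly when $\langle z_i,q\rangle\ge0$ for all $i$, with equality if $\alpha_i>0$. Since $s_i>0$, this is Eq. 5 with $A=I$.

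Each $f_i$ is constant in the directions orthogonal to $z_i$, so its Hessian annihilates them. As $H=\lambda I+\sum_iw_i\nabla^2f_i$, we get

$$Hp=\lambda p\quad\text{whenever }\langle z_i,p\rangle=0\text{ for all }i\text{ with }w_i>0.$$

If Eq. 5 holds with $A=I$, apply this to $p=q$. If it holds with $A=H^{-1}$, apply it to $p=H^{-1}q$. In both cases $H^{-1}q=q/\lambda$, so each condition implies the other.

(c) The standard inequality for a projected gradient step (Beck & Teboulle, 2009, Lemma 2.3) states that for every $\bar\alpha\ge0$,

$$J(\alpha_{t+1})\le J(\bar\alpha)+\frac{\|\alpha_t-\bar\alpha\|^2-\|\alpha_{t+1}-\bar\alpha\|^2}{2\eta}.$$

Taking $\bar\alpha=\alpha_t$ shows that $J(\alpha_t)$ is nonincreasing. Summing over $t$ with $\bar\alpha$ fixed gives the claim. □

Below, $\mathbf 1_c$ is the basis vector of class $c$ and $p(u)$ is the softmax of $u$. For cross-entropy, $r_y(u)=\mathbf 1_y-p(u)$.

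**Corollary 1.** *Let $f$ be cross-entropy, and let all features have norm at most 1. Run Algorithm 1 on the terms of Eq. 7 with $\eta=1/(2N(C-1))$. Then $\theta_T$ minimizes Eq. 7 for the returned weights, and every $\bar w\ge0$ in Eq. 1 satisfies*

$$\mathcal L_{val}(\theta_T)\le\mathcal L_{val}(\theta^*(\bar w))+\frac{N(C-1)\|\bar w\|^2}{\lambda^2T}.$$

*Proof.* Theorem 1 applies with $z_{ic}=(\mathbf 1_{y_i}-\mathbf 1_c)x_i^T$, $\|Z\|_{op}^2\le2N(C-1)$ and $\nu=1$. We have $r_y(u)=\sum_{c\ne y}p_c(u)(\mathbf 1_y-\mathbf 1_c)$. So Eq. 3 gives $\theta^*(\bar w)=Z\bar\alpha$ with $\bar\alpha_{ic}=\bar w_ip_c(\theta^*(\bar w)x_i)/\lambda$, and $\|\bar\alpha\|\le\|\bar w\|/\lambda$. □

### A.2 Proof for All Other Cases

We use two published results.

**Fact 1** (Bunt, 1934; Motzkin, 1935). *If a closed subset of a finite-dimensional Euclidean space is not convex, then some point has at least two nearest points in it.*

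**Fact 2** (Khanna et al., 2001). *Consider formulas whose clauses each require exactly one of three Boolean variables to be true. For some $\delta_0\in(0,1)$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a $\delta_0$ fraction of the clauses.*

**Theorem 2.** *Let $f$ be regular.*

*(a) If $f$ is not directional and the weights are free, then some data set has a local minimum of Eq. 2 that is a one-step fixed point and is not globally optimal.*

*(b) Suppose the weights are free and $f$ is not directional, or the weights are capped. Then there are constants $\lambda$, $D$ and $\tau_1<\tau_2$ for which it is NP-hard to distinguish the following cases, given rational data with a balanced validation set.*

- *Yes: some $w\in W$ with entries at most $D$ has $\mathcal L_{val}(\theta^*(w))\le\tau_1$.*
- *No: every $w\in W$ has $\mathcal L_{val}(\theta^*(w))\ge\tau_2$.*

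*Proof.* The loss is constant along $U^\perp$, and by Eq. 3 the columns of every trained model lie in $U$. Choosing orthonormal coordinates on $U$, we may assume $U=\mathbb R^k$. Write $W=\mathcal I^N$, where $\mathcal I$ is $[0,\infty)$ or $[0,1]$, and set

$$\Gamma_y=\{(u,c\,r_y(u)):u\in\mathbb R^k,\ c\in\mathcal I\}.$$

**Step 1: a point outside $\overline{\Gamma_y}$.** Suppose $f$ is not directional. We claim that there are a label $y$, a vector $b$ and nonempty open sets $O_1,O_2$ with

$$b^Tr_y>0\text{ on }O_1,\qquad b^Tr_y\le0\text{ on }O_2.\tag{8}$$

Take a label $y$ that violates the definition. Then $r_y$ is not identically zero.

If $r_y$ takes nonzero values $r,r'$ with different directions, use $b=r/\|r\|-r'/\|r'\|$ and continuity. Otherwise $r_y(u)=s(u)b$ with $b\ne0$ and $s\ge0$, and $s(u_0)=0$ for some $u_0$. Monotonicity of the gradient gives $s(u)\,b^T(u-u_0)\le0$. So $s$ vanishes on the open half-space $O_2=\{u:b^T(u-u_0)>0\}$, and we take $O_1=\{s>0\}$. This proves the claim.

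Under either hypothesis of (b), there are now $y,u^1,\bar u$ with

$$(\bar u,r_y(u^1))\notin\overline{\Gamma_y}.\tag{9}$$

For free weights, take $u^1\in O_1$ and $\bar u\in O_2$. For capped weights, $\Gamma_y$ is closed, and some $r_y$ is nonconstant because $B\ne0$. Choose $r_y(u^1)\ne r_y(\bar u)$ with $\|r_y(u^1)\|\ge\|r_y(\bar u)\|$. Then $r_y(u^1)\notin[0,1]\,r_y(\bar u)$.

**Step 2: a small training set.** Choose labels $y_1,\dots,y_k$ whose vectors $a_{y_j}$ form a basis. Let $v_j(c)$ minimize $cf(v,y_j)+\frac12\|v\|^2$. Then $v_j(c)=c\,r_{y_j}(v_j(c))$, so $v_j(c)/c\to a_{y_j}$ as $c\downarrow0$. Fix $c\in(0,1]$ such that $Y=(v_1(c),\dots,v_k(c))$ is invertible.

Let $h^1,h^2\in\mathbb Q^k$, let $P$ be a positive integer, and put $d=2k+1$ and $\lambda=P$. The training set $\mathcal D$ consists of

- a first group, with $P$ copies of $(e_j,y_j)$ for each $j\le k$;
- a second group, with $P$ copies of $(e_{k+j},y_j)$ for each $j\le k$;
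- one *probe* $(x,y)$, where $x=(h^1,h^2,1)$.

Define the linear map $\pi(\theta)=(\theta x,P\theta e_d)$. Only the probe uses the last coordinate, so Eq. 3 gives

$$P\theta e_d=w_{probe}\,r_y(\theta x).\tag{10}$$

Hence $\pi$ maps every reachable model into $\Gamma_y$.

Let $w^1$ and $w^2$ put weight $c$ on the first and second group respectively, and zero elsewhere. Then $\theta^*(w^1)=(Y,0,0)$ and $\theta^*(w^2)=(0,Y,0)$.

**Step 3: proof of (a).** Choose $h^1,h^2$ with $Yh^1\in O_1$ and $Yh^2\in O_2$, and take $P=1$. Write $b=\sum_{y'}c_{y'}a_{y'}$, and use one validation example $(c_{y'}e_d,y')$ for each label $y'$. Then $\mathcal L_{val}(\theta)=\psi(\theta e_d)$, where $\psi$ is convex and $\nabla\psi(0)=-b/C$.

For $w$ near $w^2$, the prediction on the probe lies in $O_2$. Eq. 8 and Eq. 10 give $b^T\theta e_d\le0$, so $\mathcal L_{val}\ge\psi(0)$. Equality holds at $w^2$, which is thus a local minimum.

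At $w^2$, the inner product in Eq. 5 with $A=I$ is zero for both groups. For the probe, whose weight is zero, it is $b^Tr_y(Yh^2)/C\le0$. So $w^2$ is a one-step fixed point.

Finally, add a small probe weight $\omega$ to $w^1$. Then $\theta e_d=\omega\,r_y(Yh^1)+o(\omega)$, and the loss is below $\psi(0)$ by Eq. 8. This proves (a).

**Step 4: a nonconvex set of models.** By Eq. 9, we can choose $\omega\in(0,1)$ such that $(\bar u,\omega r_y(u^1))\notin\overline{\Gamma_y}$. With $u^2=(\bar u-\omega u^1)/(1-\omega)$, this point equals

$$\omega\,(u^1,r_y(u^1))+(1-\omega)\,(u^2,0).$$

Choose rational $h^1,h^2$ with $Yh^1,Yh^2$ close to $u^1,u^2$. We have $\pi(\theta^*(w^2))=(Yh^2,0)$. By Eq. 4, adding probe weight 1 to $w^1$ moves the model by at most $\|r_y(Yh^1)\|\|x\|/P$. By Eq. 10, the image of the new model under $\pi$ tends to $(Yh^1,r_y(Yh^1))$ as $P\to\infty$.

So for suitable $h^1,h^2,P$, a convex combination of two reachable models is mapped outside $\overline{\Gamma_y}$. Fix this $\mathcal D$, and let $R$ be the closure of its set of reachable models. Since $\pi(R)\subseteq\overline{\Gamma_y}$, the set $R$ is not convex.

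**Step 5: two truth values.** Use the Euclidean norm $\|\theta\|_B^2=\operatorname{tr}(\theta^TB\theta)$. Call a function $\Lambda(\theta_1,\dots,\theta_l)$ a *test* if

- it is a constant plus a finite sum of terms $\|\sum_jc_j\theta_j-M\|_B^2$, with scalars $c_j$ and a matrix $M$;
- it is coercive, and it is nonnegative on $R^l$.

A test *defines* the set of first components of its zeros in $R^l$. We show that some test defines a set of exactly two points.

By Fact 1, some $M$ has at least two nearest points in $R$, at a distance $\rho$. The test $\|\theta-M\|_B^2-\rho^2$ therefore defines a subset of a sphere with at least two points.

Suppose a test $\Lambda$ defines a subset $Q$ of this sphere with at least three points. Let $o$ be the center of the intersection of the sphere with the affine hull of $Q$. Choose distinct $q,q'\in Q$ with $q+q'\ne2o$. With separate auxiliary variables in its first two terms, the test

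$$\Lambda(\theta,\dots)+\Lambda(\theta',\dots)+\|\theta+\theta'-q-q'\|_B^2$$

defines $Q'=Q\cap(q+q'-Q)$, which contains $q$ and $q'$. Every point of $Q'$ is equidistant from $o$ and $q+q'-o$. These are distinct points of the affine hull of $Q$, so $Q'$ has smaller affine dimension than $Q$. After finitely many repetitions, we obtain a test $\Lambda$ in $l$ variables that defines a set $\{q_0,q_1\}$ of two points.

**Step 6: a clause.** With separate auxiliary variables again, put

$$\Lambda_*=\sum_{j=1}^3\Lambda(\theta_j,\dots)+\|\theta_1+\theta_2+\theta_3-2q_0-q_1\|_B^2.$$

A triple $(\theta_1,\theta_2,\theta_3)$ extends to a zero of $\Lambda_*$ in $R^{3l}$ exactly when one entry is $q_1$ and the other two are $q_0$.

Call a model *true* if it is strictly closer to $q_1$ than to $q_0$. There is $\gamma>0$ such that $\Lambda_*\ge\gamma$ on $R^{3l}$ unless exactly one of $\theta_1,\theta_2,\theta_3$ is true. Otherwise, by coercivity, some sequence of violating points would converge to a zero in $R^{3l}$. But near such a zero, exactly one entry is true.

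**Step 7: the clause as a validation loss.** Concatenate the $3l$ arguments into one matrix $\Theta$ with $k$ rows. Since the $a_y$ span $\mathbb R^k$, there are finitely many vectors $g_j$ and $g'_y$ such that

$$\Lambda_*(\Theta)=\sum_j(\Theta g_j)^TB(\Theta g_j)-\sum_ya_y^T\Theta g'_y+\text{const}.$$

For every label $y$, take the validation examples $(\pm\epsilon g_j,y)$ for all $j$, together with $(\epsilon^2g'_y,y)$. This set is balanced. Subtract from its total loss the value at $\Theta=0$, and divide by $\epsilon^2$. By Taylor's theorem at the origin, the result converges to $\Lambda_*-\text{const}$ as $\epsilon\to0$, uniformly on compact sets.

Put $\zeta=\delta_0\gamma/4$. Fix a small $\epsilon$ and replace the features by sufficiently close rational vectors. The average loss $\mathcal L_0$ of this set then has a rescaling $\tilde\Lambda=\kappa_1\mathcal L_0+\kappa_2$, with $\kappa_1>0$, such that $|\tilde\Lambda-\Lambda_*|\le\zeta$ on the compact set $\{\Lambda_*\le\gamma\}$. In fact,

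$$\tilde\Lambda\ge\min(\Lambda_*,\gamma)-\zeta\quad\text{everywhere}.\tag{11}$$

To see this, suppose $\Lambda_*(\Theta)>\gamma$, and join a zero of $\Lambda_*$ to $\Theta$ by a segment. The convex function $\tilde\Lambda$ is at most $\zeta$ at the start, and at least $\gamma-\zeta>\zeta$ where $\Lambda_*=\gamma$. It is therefore at least $\gamma-\zeta$ at $\Theta$.

**Step 8: the reduction.** Everything so far depends only on $f$ and $\mathcal I$. Given a formula as in Fact 2, create one block of $d$ coordinates for each variable, and one for each auxiliary argument of each clause. Put a copy of $\mathcal D$ on every block. Eq. 1 separates over the blocks, so the closure of the reachable set is a product of copies of $R$.

For each clause, put a copy of the validation set of Step 7 on its blocks. If a variable repeats within a clause, add the corresponding parts of the features. Then $\kappa_1\mathcal L_{val}+\kappa_2$ is the average of $\tilde\Lambda$ over the clauses.

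If the formula is satisfiable, some point of the product makes every $\Lambda_*$ vanish, so this average is at most $\zeta$. Its blocks can be taken from a fixed finite subset of $R$. Approximating each member of that subset by a fixed reachable model gives weights bounded by a constant $D$ and an average of at most $2\zeta$.

If every assignment violates a $\delta_0$ fraction of the clauses, read an assignment from the variable blocks of any reachable model. Step 6 and Eq. 11 show that the average is at least $\delta_0\gamma-\zeta=3\zeta$.

This proves (b), with $\tau_1=(2\zeta-\kappa_2)/\kappa_1$ and $\tau_2=(3\zeta-\kappa_2)/\kappa_1$. □

### A.3 Proof of the Optimal Gaps

It is NP-complete to decide whether a simple graph with $n$ vertices and $m$ edges has a cut with at least $K$ edges, where $1\le K\le m$ (Garey et al., 1976). Let $V$ be the vertex set, and let $\mathcal A$ contain both orientations of every edge. Put $\mathcal J=V\cup\mathcal A$ and $\mu=1/(12m)$. In the space with coordinates $\{0\}\cup\mathcal J$, define

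$$\xi_0=e_0+\sum_{v\in V}e_v,\qquad\xi_v=e_v,\qquad\xi_{(v,v')}=e_{(v,v')}+\mu(e_v-e_{v'}),$$

$$g=-(K-\tfrac12)e_0-\mu^{-1}\sum_{a\in\mathcal A}e_a.$$

We consider vectors of the form

$$b=t\,\xi_0-\sum_{j\in\mathcal J}\beta_j\xi_j,\qquad t\ge0,\tag{12}$$

and write $u_j=\xi_j^Tb$ for $j\in\{0\}\cup\mathcal J$.

**Definition 1.** *For $\delta\ge0$, the vector in Eq. 12 is $\delta$-admissible if every $j\in\mathcal J$ satisfies $u_j\beta_j\ge0$ or $\min(|u_j|,|\beta_j|)\le\delta$.*

**Lemma 1.** *(a) If every cut has at most $K-1$ edges, then every $\delta$-admissible $b$ has $g^Tb\le28m^2\delta$.*

*(b) If some cut has at least $K$ edges, then some $b$ with $t=1$ has $g^Tb\ge\frac14$, $0<u_0\le n+1$, and $0\le\beta_j\le1$ for all $j$. Moreover, $\mu^2\le u_j\le1$ whenever $\beta_j>0$.*

*Proof.* Let $D_v=\sum_{v'\sim v}(\beta_{(v,v')}-\beta_{(v',v)})$. For a vertex $v$ and an arc $a=(v,v')$, expanding Eq. 12 gives

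$$u_v+\beta_v=t-\mu D_v,\qquad u_a+\beta_a=\mu(u_v-u_{v'}),\qquad g^Tb=\mu^{-1}\sum_{a}\beta_a-(K-\tfrac12)t.\tag{13}$$

(a) By admissibility, both $u_j$ and $\beta_j$ lie within $\delta$ of the interval with endpoints $0$ and $u_j+\beta_j$.

Let $v$ be a vertex with the largest $u_v$. By Eq. 13, its outgoing arcs have $\beta_a\ge-\delta$ and its incoming arcs have $\beta_a\le\delta$. Hence $\mu D_v\ge-2m\mu\delta\ge-\delta$, which gives $u_v\le t+2\delta$. In the same way, a vertex with the smallest $u_v$ has $\mu D_v\le\delta$ and $u_v\ge-2\delta$.

So $(u_v)_{v\in V}$ lies in a cube of side $t+4\delta$. The convex function $\sum_{\text{edges}}|u_v-u_{v'}|$ attains its maximum at a corner of this cube, where it equals $t+4\delta$ times the size of a cut. Therefore

$$\mu^{-1}\sum_a\beta_a\le\sum_{\text{edges}}|u_v-u_{v'}|+\frac{2m\delta}\mu\le(K-1)(t+4\delta)+24m^2\delta.$$

By Eq. 13, $g^Tb\le-t/2+28m^2\delta$.

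(b) Let $S$ be one side of the cut. Put $\beta_a=\mu(1-3\mu)$ on the arcs leaving $S$, and $\beta_a=0$ on all other arcs. Use Eq. 13 to choose $\beta_v$ so that $u_v=1-\mu$ on $S$ and $u_v=\mu$ elsewhere. Since $|\mu D_v|\le m\mu^2=\mu/12$, we have $0<\beta_v\le1$. The arcs leaving $S$ have $u_a=\mu^2$, and $u_0=1+\sum_vu_v\in(0,n+1]$. Finally, $g^Tb\ge\frac12-3\mu K\ge\frac14$. □

**Theorem 3.** *Let $f$ be cross-entropy with a fixed number $C\ge3$ of classes, and fix $\varepsilon\in(0,1)$. Given rational data and $\lambda$, it is NP-hard to distinguish the following cases, even with two validation examples per class.*

- *Yes: some normalized weights classify every validation example correctly and give $\mathcal L_{val}\le\varepsilon$.*
- *No: all weights $w\ge0$ classify no validation example correctly and give $\mathcal L_{val}\ge\log C$.*

*Proof.* Put $\tau=1/(n+1)$ and $G=8(n+1)\lceil\log(C/\varepsilon)\rceil$. One block consists of

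- the training examples $(\xi_0,1)$, $(-\xi_0,2)$, and $(\pm\xi_j,3)$ for all $j\in\mathcal J$;
- the validation examples $(Gg,1)$ and $(-Gg,2)$.

Take $C$ blocks on disjoint coordinates, one for each cyclic shift of the labels. Add one training example with zero features. Let $N$ be the total number of training examples, and set $\lambda=\mu^2/(CN)$. Eq. 1 separates over the blocks, so it suffices to study the unshifted block.

*No case.* Suppose every cut has at most $K-1$ edges. Take any $w\ge0$, and let $\theta=\theta^*(w)$ and $b=\theta^T(\mathbf 1_1-\mathbf 1_2)$. Writing $[\cdot]$ for an indicator, Eq. 3 gives

$$\lambda b=\sum_iw_i\big([y_i=1]-[y_i=2]-p_1(\theta x_i)+p_2(\theta x_i)\big)x_i.$$

The examples $(\xi_0,1)$ and $(-\xi_0,2)$ contribute nonnegative multiples of $\xi_0$. The difference $p_1(\theta x)-p_2(\theta x)$ has the sign of $x^Tb$. So each example $(\pm\xi_j,3)$ contributes a term $-\beta\xi_j$ with $\beta u_j\ge0$. Thus $b$ is $0$-admissible, and Lemma 1(a) gives $g^Tb\le0$.

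The two validation examples have logits $z=G\theta g$ and $-z$, where $z_1-z_2=Gg^Tb\le0$. Neither is classified correctly. By the Cauchy–Schwarz inequality, their total loss is

$$\log\sum_ce^{z_c}+\log\sum_ce^{-z_c}-(z_1-z_2)\ge2\log C.$$

*Yes case.* Take $b$ from Lemma 1(b), and put $\theta=\frac\tau2(\mathbf 1_1-\mathbf 1_2)b^T$. With $\rho_j=\tau u_j/2$, we have

$$p(\theta\xi_j)-p(-\theta\xi_j)=\chi(\rho_j)(\mathbf 1_1-\mathbf 1_2),\qquad\chi(\rho)=\frac{2\sinh\rho}{2\cosh\rho+C-2}.$$

For each $j\in\{0\}\cup\mathcal J$, give the two examples with features $\pm\xi_j$ a common weight $w_j$. Then Eq. 3 reduces to

$$\tfrac{\lambda\tau}2\,b=w_0(1-\chi(\rho_0))\,\xi_0-\sum_{j\in\mathcal J}w_j\chi(\rho_j)\,\xi_j.$$

This holds for

$$w_0=\frac{\lambda\tau}{2(1-\chi(\rho_0))},\qquad w_j=\frac{\lambda\tau\beta_j}{2\chi(\rho_j)},$$

where $w_j=0$ if $\beta_j=0$. For $0<\rho\le\frac12$, we have $\rho/C\le\chi(\rho)\le\frac12$. Hence $0\le w_0\le\lambda$ and $0\le w_j\le\lambda C/\mu^2=1/N$. The example with zero features takes the remaining mass, so the weights are normalized.

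On each validation example, the correct logit exceeds all others by at least $G\tau g^Tb/2\ge\log(C/\varepsilon)$. Each loss is therefore at most $\varepsilon$. □

**Theorem 4.** *Let $f$ be the logistic loss, and fix a rational $\varepsilon\in(0,\frac13)$. Given rational data and $\lambda$, it is NP-hard to distinguish the following cases, even with one validation example per class.*

- *Yes: some normalized weights give $\mathcal L_{val}\le\varepsilon$.*
- *No: all weights in $[0,1]^N$ give $\mathcal L_{val}\ge\log2-\varepsilon$.*

*Proof.* Define $\tau$ and $G$ as in Theorem 3, with $C=2$. Put

$$N=|\mathcal J|+2,\qquad\lambda=\frac1{2N},\qquad\delta=\frac\varepsilon{14m^2G},\qquad\Omega=\Big\lceil\frac2{\lambda\delta^3}\Big\rceil.$$

The training examples are $(\xi_0,+1)$, $(0,-1)$, and $(\Omega\xi_j,-1)$ for $j\in\mathcal J$. The validation examples are $(Gg,+1)$ and $(-Gg,-1)$. Thus $\mathcal L_{val}(\theta)=\log(1+e^{-G\theta g})$.

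*No case.* Suppose every cut has at most $K-1$ edges, and let $w\in[0,1]^N$. By Eq. 3, the vector $b=\theta^*(w)^T$ has the form of Eq. 12, with $\beta_j=w_j\Omega\,\sigma(\Omega u_j)/\lambda\ge0$. If $u_j\ge-\delta$, the condition of Definition 1 holds at $j$. If $u_j<-\delta$, it holds because

$$\beta_j\le\frac{\Omega e^{-\Omega\delta}}\lambda\le\frac2{\lambda\Omega\delta^2}\le\delta.$$

So $b$ is $\delta$-admissible. Convexity and Lemma 1(a) give $\mathcal L_{val}\ge\log2-Gg^Tb/2\ge\log2-\varepsilon$.

*Yes case.* Take $b$ from Lemma 1(b). The model $\theta=\tau b^T$ satisfies Eq. 3 with

$$w_0=\frac{\lambda\tau}{\sigma(-\tau u_0)},\qquad w_j=\frac{\lambda\tau\beta_j}{\Omega\,\sigma(\Omega\tau u_j)}.$$

We have $\tau\le\frac13$, $\tau u_0\le1$, and $u_j>0$ whenever $\beta_j>0$. So each weight lies in $[0,2\lambda]=[0,1/N]$, and the example with zero features takes the remaining mass. The validation loss is at most $e^{-G\tau/4}\le\varepsilon$. □

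In both reductions, the feature entries and $1/\lambda$ are polynomially bounded. Dividing all features by $c$ and $\lambda$ by $c^2$ leaves every prediction unchanged. Theorems 3 and 4 therefore also hold for features in the unit ball with $\lambda\ge1/\mathrm{poly}(N)$.
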